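\documentclass{svjour3}
\smartqed
\usepackage[T1]{fontenc}
\usepackage{parskip}
\usepackage{amsmath,amssymb}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Almost Sure Failure of the Fixed-Point Iteration for Entropy-Regularized Barycenters of Gaussian Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Failure of the Fixed-Point Iteration for Entropic Barycenters}
\institute{}
\maketitle

\begin{abstract}
The barycenter of Gaussian measures under the entropy-regularized $2$-Wasserstein distance solves a matrix fixed-point equation. Mallasto, Gerolin and Minh, who derived this equation, saw the associated iteration converge in all their experiments and left the proof open. In this work, we show that over a whole range of regularization magnitudes $\epsilon$, the iteration almost never finds the barycenter. For almost every population such that $\epsilon/2$ lies strictly between the extreme eigenvalues of the mean covariance, the iterates stay away from the barycenter for almost every positive definite initialization. When started near the barycenter they do converge, geometrically fast, but to other solutions of the equation. Furthermore, we find the sharp threshold on the smallest eigenvalues of the inputs that rules out failure, and prove that the Sinkhorn iteration and a modified entropic iteration converge for every $\epsilon$. Finally, we give examples of failure from the identity, from the arithmetic mean, and with a well-conditioned barycenter.
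\end{abstract}

\section{Introduction}
\emph{Wasserstein barycenters}~\cite{agueh} average probability measures in the geometry of \emph{optimal transport} (OT). For Gaussian measures they define a mean of covariance matrices, characterized by a fixed-point equation. \'Alvarez-Esteban et al.~\cite{alvarez} rearranged this equation into an iteration that converges from every positive definite matrix, and rates of convergence were obtained in~\cite{altschuler,chewi}.

In applications, OT is often replaced by its \emph{entropic regularization}~\cite{cuturi} or by the debiased \emph{Sinkhorn divergence}~\cite{feydy}. Both have closed forms between Gaussians~\cite{barrio,janati,mgm}. Mallasto, Gerolin and Minh~\cite[Thms.~3 and~4]{mgm} derived fixed-point equations for the two corresponding barycenters, and computed the barycenters by iterating these equations directly. They report convergence in every experiment and leave its proof as future work.

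Entropic barycenters are biased towards small variance, and collapse to a point when the regularization magnitude $\epsilon$ is large~\cite{debiased}. Minh~\cite{minh} extended the theory to singular covariances, proved strict convexity of the objectives, studied when positive definite solutions exist, and noted that such fixed-point equations have many singular solutions. However, an iteration started from a positive definite matrix stays positive definite, so these solutions alone say nothing about its limit.

In the present work, we settle the question, negatively for the entropic barycenter and positively for the Sinkhorn barycenter. Let $\Sigma$ be the weighted arithmetic mean of the input covariances. When $\epsilon/2$ lies strictly between the extreme eigenvalues of $\Sigma$, the entropic barycenter is singular but nonzero. We prove that the iteration then misses it from \emph{almost every} initialization (Theorem~\ref{thm:main} and Corollary~\ref{cor:window}). This holds for every such population in dimension two, and for almost every one in higher dimensions. The failure is hard to notice in an experiment, since the objective decreases and the steps tend to zero.

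The cause is that the eigenvectors of the iterates freeze as the small eigenvalues decay. The closest earlier work concerns the \emph{iterated Petz map} of quantum tomography, which has the same algebraic form. Murk et al.~\cite{murk} showed that it increases the likelihood. Sidajaya et al.~\cite{sidajaya} found that it often fails for nearly pure states, and identified this locking of the eigenbasis as the reason. See also~\cite{oberender} on spurious fixed points of a related algorithm. To our knowledge, it has not been shown for any of these iterations that the initializations reaching the optimum form a null set. The difficulty is that the matrix square root is not differentiable at a singular matrix, so the stable manifold theorem, used for such statements in~\cite{lee}, does not apply. We replace it with a subexponential bound on the linearized iteration, uniform in the condition number of the iterates. The argument covers the iterated Petz map too (Appendix~A).

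The paper is organized as follows. Section~\ref{sec:back} introduces the barycenters and their iterations. In Section~\ref{sec:local}, we analyze a general class of iterations near a singular fixed point. In Section~\ref{sec:bary}, we deduce the failure of the entropic iteration and prove the complementary convergence results. Finally, Section~\ref{sec:examples} illustrates the failure with explicit examples.

\section{Background}\label{sec:back}
In this section, we recall the setting of~\cite{mgm} and collect the elementary facts needed later.

\textbf{Notation.} We write $\Sym$, $\Sym_+$ and $\Sym_{++}$ for the symmetric, positive semi-definite and positive definite $n\times n$ matrices. They carry the Frobenius inner product $\langle\cdot,\cdot\rangle$, its norm $\|\cdot\|$, and the Lebesgue measure. The eigenvalues of $X\in\Sym$ are $\ell_1(X)\geq\dots\geq\ell_n(X)$.

\textbf{Entropic OT between Gaussians.} For $\epsilon>0$, let
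\[
\OT^\epsilon_{d^2}(\mu,\nu)=\min_\gamma\left\{\mathbb E_\gamma\|x-y\|^2+\epsilon D_{\rm KL}(\gamma\,||\,\mu\otimes\nu)\right\},
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. The Sinkhorn divergence is $\OT^\epsilon_{d^2}(\mu,\nu)-\frac12\OT^\epsilon_{d^2}(\mu,\mu)-\frac12\OT^\epsilon_{d^2}(\nu,\nu)$. Means decouple from covariances, so we consider centered Gaussians. Put
\[
c=\frac\epsilon4,\qquad h(x)=\sqrt{c^2+x}-c,\qquad f(x)=2h(x)-2c\log\left(1+\frac{h(x)}{2c}\right),
\]
so that $f'(x)=(c+\sqrt{c^2+x})^{-1}$ and $xf'(x)=h(x)$. The closed form of~\cite[Thm.~2]{mgm}, extended to all $X,K\in\Sym_+$ in~\cite{minh}, reads
\[
\OT^\epsilon_{d^2}\big(\N(0,X),\N(0,K)\big)=\Tr X+\Tr K-\Tr f\big(K^{1/2}XK^{1/2}\big).
\]

\textbf{Barycenters.} Fix a \emph{population} $K_1,\dots,K_N\in\Sym_{++}$ and weights $\lambda_i>0$ summing to one. Let
\[
\Sigma=\sum_{i=1}^N\lambda_iK_i,\qquad \Phi(X)=\sum_{i=1}^N\lambda_i\Tr f\big(K_i^{1/2}XK_i^{1/2}\big).
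\]
The covariances $\bar K$ of the \emph{entropic barycenter} and $\bar K_{\rm S}$ of the \emph{Sinkhorn barycenter} are the minimizers over $\Sym_+$ of
\[
J(X)=\Tr X-\Phi(X),\qquad J_{\rm S}(X)=\tfrac12\Tr f(X^2)-\Phi(X),
\]
respectively. The gradient of $\Phi$ is
\begin{equation}\label{eq:T}
T(X)=\sum_{i=1}^N\lambda_iT^{(i)}(X),\qquad T^{(i)}(X)=K_i^{1/2}f'\big(K_i^{1/2}XK_i^{1/2}\big)K_i^{1/2}.
\end{equation}
The next facts are essentially known, see~\cite{minh} for \textbf{a.} and~\cite[Prop.~2.1]{barrio} for the Riccati equation in \textbf{b.}

\begin{proposition}\label{prop:basic}
The function $\Phi$ is real-analytic on a neighborhood of $\Sym_+$. Moreover,
\begin{itemize}
\item[\textbf{a.}] Its Hessian is negative definite on $\Sym_+$. The functions $J$ and $J_{\rm S}$ have compact convex sublevel sets in $\Sym_+$, on which they are strongly convex.
\item[\textbf{b.}] For $X\in\Sym_+$ we have $0\prec T(X)\preceq T(0)=\Sigma/(2c)$, and $T^{(i)}(X)$ is the unique positive definite solution $Y$ of
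\begin{equation}\label{eq:riccati}
YXY+2cY=K_i.
\end{equation}
\item[\textbf{c.}] The function $Z\mapsto\Phi(ZZ^\top)$ is convex on $\R^{n\times n}$, with gradient $2T(ZZ^\top)Z$.
\end{itemize}
\end{proposition}
\begin{proof}
The function $f$ is analytic on $(-c^2,\infty)$, with $f''<0$ and $f(x)\sim2\sqrt x$ at infinity. The even function $g(s)=f(s^2)$ is convex, since $g'(s)=2s/(c+\sqrt{c^2+s^2})$ increases.

\textbf{Part a.} In an eigenbasis of $M$, the Hessian of $M\mapsto\Tr f(M)$ multiplies entries by divided differences of $f'$~\cite[Ch.~V]{bhatia}, which are negative. Likewise, $\Tr g$ is convex. Compactness follows from the growth of $f$.

\textbf{Part b.} The bounds follow from $0<f'\leq1/(2c)$ on $[0,\infty)$. For $Y=K_i^{1/2}V^{-1}K_i^{1/2}$ with $V\succ0$, equation~\eqref{eq:riccati} becomes $(V-cI)^2=c^2I+K_i^{1/2}XK_i^{1/2}$. The eigenvalues of $V-cI$ exceed $-c$ and have modulus at least $c$, so $V-cI$ is the positive square root.

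\textbf{Part c.} The $i$th trace in $\Phi(ZZ^\top)$ equals $\frac12\Tr g\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ with $M=K_i^{1/2}Z$.
\qed
\end{proof}

In particular, both barycenters are unique, and $\bar K$ is characterized in $\Sym_+$ by
\begin{equation}\label{eq:kkt}
T(\bar K)\preceq I,\qquad T(\bar K)\bar K=\bar K.
\end{equation}
We call $\bar K$ \emph{strictly complementary} if $T(\bar K)\prec I$ on $\ker\bar K$. As in semidefinite programming~\cite{alizadeh}, this property is generic.

\begin{proposition}\label{prop:singular}
Fix $\epsilon$ and the weights. Then,
\begin{itemize}
\item[\textbf{a.}] $\bar K=0$ if and only if $\ell_1(\Sigma)\leq\epsilon/2$, and $\bar K$ is singular if $\ell_n(\Sigma)<\epsilon/2$.
\item[\textbf{b.}] $\bar K$ is strictly complementary if $\ell_2(\Sigma)<\epsilon/2<\ell_1(\Sigma)$.
\item[\textbf{c.}] $\bar K$ is strictly complementary for almost every population.
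\end{itemize}
\end{proposition}
\begin{proof}
\textbf{Part a.} Use~\eqref{eq:kkt} and $T(\bar K)\preceq T(0)=2\Sigma/\epsilon$.

\textbf{Part b.} Here $\ell_2(T(\bar K))<1$ and $\bar K\neq0$, so the eigenspace of $T(\bar K)$ for the eigenvalue $1$ is exactly the range of $\bar K$.

\textbf{Part c.} By~\eqref{eq:kkt}, the matrix $V=\bar K+T(\bar K)-I$ has positive part $V^+=\bar K$ and negative part $V^-=I-T(\bar K)$. If strict complementarity fails, then $\det V=0$. With $Y_i=T^{(i)}(\bar K)$, the formulas
\[
Y_1=\lambda_1^{-1}\Big(I-V^--\sum_{i\geq2}\lambda_iY_i\Big),\qquad K_i=Y_iV^+Y_i+2cY_i
\]
express the population as a locally Lipschitz function of $(V,Y_2,\dots,Y_N)\in\Sym^N$. Such a function maps the null set $\{\det V=0\}$ to a null set.
\qed
\end{proof}

\textbf{Fixed-point iterations.} The \emph{entropic iteration} and the \emph{Sinkhorn iteration} of~\cite[Sec.~4]{mgm} are $X_{k+1}=F(X_k)$ and $X_{k+1}=F_{\rm S}(X_k)$, where in our notation
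\[
F(X)=\sum_{i=1}^N\lambda_ih\big(X^{1/2}K_iX^{1/2}\big),\qquad F_{\rm S}(X)=\big(F(X)^2+2cF(X)\big)^{1/2}.
\]
Since $Mf'(M^\top M)M^\top=h(MM^\top)$ for every square matrix $M$, we have
\begin{equation}\label{eq:F}
F(X)=X^{1/2}\,T(X)\,X^{1/2}.
\end{equation}
Hence both maps preserve $\Sym_{++}$, and $F(\bar K)=\bar K$. Both iterations are descent methods.

\begin{proposition}\label{prop:descent}
Let $X\in\Sym_{++}$. Then,
\begin{itemize}
\item[\textbf{a.}] $J(X)-J(F(X))\geq\|X^{1/2}-F(X)^{1/2}\|^2$.
\item[\textbf{b.}] $J_{\rm S}(X)-J_{\rm S}(F_{\rm S}(X))\geq\kappa\|X^{1/2}-F_{\rm S}(X)^{1/2}\|^2$, where $\kappa>0$ is uniform on compact subsets of $\Sym_{++}$.
\end{itemize}
\end{proposition}
\begin{proof}
The objective is $\Tr\phi(X)-\Phi(X)$, with $\phi(x)=x$ or $\phi(x)=\frac12f(x^2)$. In both cases $x\phi'(x)$ is increasing, and the next iterate $Y$ solves $Y\phi'(Y)=F(X)$. Let $(s_a,u_a)$ and $(t_b,v_b)$ be orthonormal eigenpairs of $X^{1/2}$ and $Y^{1/2}$, and let $p_b=t_b^2\phi'(t_b^2)$. Apply Proposition~\ref{prop:basic}\,\textbf{c.} at $Z=X^{1/2}$, where the gradient is $2X^{-1/2}F(X)$. It shows that the objective decreases by at least
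\[
\sum_{a,b}(u_a^\top v_b)^2\left[\phi(s_a^2)-\phi(t_b^2)+2p_b\Big(\frac{t_b}{s_a}-1\Big)\right].
\]
For $\phi(x)=x$, the bracket equals $(s_a-t_b)^2(1+2t_b/s_a)$. In general, monotonicity of $x\phi'(x)$ gives $\phi(s_a^2)-\phi(t_b^2)\geq2p_b\log(s_a/t_b)$. So the bracket is at least $2p_b(q-1-\log q)$ with $q=t_b/s_a$, which is at least $\kappa(s_a-t_b)^2$ on compact sets. Finally, $\sum_{a,b}(u_a^\top v_b)^2(s_a-t_b)^2=\|X^{1/2}-Y^{1/2}\|^2$.
\qed
\end{proof}

\section{The Iteration near a Singular Fixed Point}\label{sec:local}
In this section, we use only the form~\eqref{eq:F} of the iteration. Let $X_*\in\Sym_+$ have rank $r$ with $0<r<n$, let $T$ be any real-analytic map from a neighborhood of $X_*$ in $\Sym$ to $\Sym_{++}$, and define $F$ by~\eqref{eq:F}. Write $S_*=X_*^{1/2}$, and $P_*$ for the orthogonal projection onto the range of $X_*$.

\begin{definition}
We call $X_*$ a \emph{trap} if
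\begin{itemize}
\item[(T1)] $P_*T(X_*)P_*=P_*$, that is, $F(X_*)=X_*$;
\item[(T2)] $x^\top T(X_*)^{-1}x>\|x\|^2$ for all nonzero $x\in\ker X_*$;
\item[(T3)] the operator $\cA G=P_*GP_*+S_*\,DT(X_*)[P_*GP_*]\,S_*$ on $\Sym$ has spectral radius less than one.
\end{itemize}
\end{definition}

Given a trap, fix a norm $|\cdot|_*$ on $\Sym$ in which $\cA$ is a strict contraction. For $X\succ0$ near $X_*$, let $P=P(X)$ be the spectral projection for the $r$ largest eigenvalues, and put
\[
Q=I-P,\qquad S=X^{1/2},\qquad \hat S=PS,\qquad \sigma=\ell_{r+1}(S).
\]
By the spectral gap of $X_*$, both $P$ and $\hat S$ extend analytically to a neighborhood of $X_*$ in $\Sym$, while $S=\hat S+O(\sigma)$. We abbreviate $T(X)$ to $T$. A prime marks quantities at $X'=F(X)$, and a subscript $k$ those at $X_k=F^k(X_0)$.

We start by showing that orbits near a trap converge.

\begin{proposition}\label{prop:trap}
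Let $X_*$ be a trap. There is $\rho<1$ such that, for every sufficiently small $\delta>0$, some open neighborhood $\cU$ of $X_*$ has the following property. For every $X_0\in\cU\cap\Sym_{++}$,
\[
\|X_k-X_*\|<\delta,\qquad \sigma_k\leq\rho^k\sigma_0,\qquad \sum_k\|X_{k+1}-X_k\|\leq\delta,
\]
and $X_k$ converges geometrically to a fixed point of rank $r$.
\end{proposition}
\begin{proof}
Suppose that $X$ and $X'$ lie within $\delta$ of $X_*$. The implied constants below do not depend on $X$ or $\delta$.

By (T2) and continuity, there is $\rho<1$ such that $x^\top T^{-1}x\geq\rho^{-2}\|x\|^2$ on the range of $Q$. On this $(n-r)$-dimensional space, which $S$ preserves,
\[
x^\top(X')^{-1}x=(S^{-1}x)^\top T^{-1}(S^{-1}x)\geq(\rho\sigma)^{-2}\|x\|^2.
\]
The min-max principle gives $\sigma'\leq\rho\sigma$. Next, $X'=\hat ST\hat S+O(\sigma)$, and $\hat ST\hat S$ has the same range as $P$. As $P(\cdot)$ is Lipschitz near $X_*$,
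\begin{equation}\label{eq:Pmove}
P'=P+O(\sigma).
\end{equation}

Consider the step $\Delta=X'-X=S(T-I)S$. We have $S'=\hat S'P+O(\sigma)$ and $\hat S'=\hat S+O(\|\Delta\|)$, and (T1) gives $P(T-I)P=O(\delta)$. Therefore,
\begin{align*}
S'(T-I)S'&=\Delta+O(\delta\|\Delta\|+\sigma),\\
S'(T'-T)S'&=S_*\,DT(X_*)[\Delta]\,S_*+O(\delta\|\Delta\|+\sigma).
\end{align*}
The left-hand sides add up to $\Delta'$. Moreover, $\Delta=P\Delta P+O(\sigma)=P_*\Delta P_*+O(\delta\|\Delta\|+\sigma)$. Thus $\Delta'=\cA\Delta+O(\delta\|\Delta\|+\sigma)$, and for small $\delta$ we obtain $|\Delta'|_*\leq\theta|\Delta|_*+C\sigma$ with $\theta<1$.

It follows that $\sum_{j\leq k}\|\Delta_j\|\leq C(\|\Delta_0\|+\sigma_0)$ as long as $X_0,\dots,X_k$ lie within $\delta$ of $X_*$. This bound tends to zero as $X_0\to X_*$. For $X_0$ close enough to $X_*$, induction shows that the whole orbit stays within $\delta$ of $X_*$. Then $\sigma_k$ and $\Delta_k$ decay geometrically, and the remaining claims follow.
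\qed
\end{proof}

\textbf{Linearization.} To see how the limit depends on $X_0$, we differentiate along a smooth curve of positive definite initializations, denoting derivatives by dots. Let $\cL_SH=SH+HS$. We represent a tangent vector by the symmetric matrix $H$ with
\[
\dot S=\cL_SH,\qquad\text{so that}\qquad \dot X=\cL_S^2H=HX+XH+2SHS.
\]
Let $R=S'S^{-1}$. Since $R^\top R=T$, both $R$ and $R^{-1}$ are bounded, however ill-conditioned $X$ is. Differentiating $X'=STS$ and using $S=R^{-1}S'=S'R^{-\top}$, we get
\begin{align*}
\dot X'&=HX'+X'H+S(HT+TH+\dot T)S\\
&=\cL_{S'}^2H+S'\big(RHR^{-1}+R^{-\top}HR^\top-2H+R^{-\top}\dot TR^{-1}\big)S'.
\end{align*}
Define $\cW_SG=\cL_S^{-2}(SGS)$. In an eigenbasis of $S$ with eigenvalues $s_a$, this operator multiplies the entry $G_{ab}$ by $s_as_b/(s_a+s_b)^2$. Then,
\begin{equation}\label{eq:lin}
H_{k+1}=(I+\cM_k)H_k+\cW_{S_{k+1}}\big(R_k^{-\top}\dot T_kR_k^{-1}\big),
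\end{equation}
where $R_k=S_{k+1}S_k^{-1}$ and
\begin{equation}\label{eq:M}
\cM_kH=\cW_{S_{k+1}}\big(R_kHR_k^{-1}+R_k^{-\top}HR_k^\top-2H\big).
\end{equation}

The operators $\cM_k$ need not be small. The key point is that products of $I+\cM_k$ nevertheless grow subexponentially.

\begin{lemma}\label{lem:growth}
Let $T_k\in\Sym$ satisfy $M^{-1}I\preceq T_k\preceq MI$ and $\sum_k\|T_{k+1}-T_k\|\leq M$. Let $X_0\succ0$, $S_k=X_k^{1/2}$ and $X_{k+1}=S_kT_kS_k$, and define $\cM_k$ by~\eqref{eq:M}. Then, for every $\eta>0$, there is $C=C(n,M,\eta)$ such that
\[
\|(I+\cM_{k-1})\cdots(I+\cM_j)\|_{\rm op}\leq Ce^{\eta(k-j)},\qquad 0\leq j\leq k.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: a summable defect.} For positive definite $X,T$, put
\[
q(X,T)=\frac{\Tr(XT)}{\Tr X},\qquad d(X,T)=\frac{\|X^{1/4}(T-q(X,T)I)X^{1/4}\|^2}{\Tr X},
\]
and let $q_k,d_k$ be the values at $(X_k,T_k)$. Expanding the square gives $\Tr(X_{k+1}T_k)=(q_k^2+d_k)\Tr X_k$, while $\Tr X_{k+1}=q_k\Tr X_k$. Hence
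\[
q_{k+1}\geq q_k+\frac{d_k}{q_k}-\|T_{k+1}-T_k\|.
\]
As $0<q_k\leq M$, we get $\sum_kd_k\leq2M^2$. The exterior powers $\wedge^pX_k$ and $\wedge^pT_k$ satisfy the same recursion and the same hypotheses, with a constant depending only on $n$ and $M$. Therefore,
\begin{equation}\label{eq:defect}
D_k:=\sum_{p=1}^nd(\wedge^pX_k,\wedge^pT_k)\qquad\text{satisfies}\qquad\sum_kD_k\leq C_1(n,M).
\end{equation}

\textbf{Step 2: linear growth when the defect is small.} Let $C_0=C_0(M)$ bound all $\|\cM_k\|_{\rm op}$. We claim that for every $m\geq1$ there is $\tau=\tau(n,M,m)>0$ such that
\begin{equation}\label{eq:window}
\sum_{j=k}^{k+m-1}D_j\leq\tau\quad\Longrightarrow\quad\|(I+\cM_{k+m-1})\cdots(I+\cM_k)\|_{\rm op}\leq2+C_0m.
\end{equation}
Otherwise, there is a sequence of segments $X_0,\dots,X_m$ of such orbits, whose defects tend to zero and whose products have norm above $2+C_0m$. All limits in this step are along that sequence. After an orthogonal conjugation, $S_0=\diag(s_1,\dots,s_n)$ with $s_1\geq\dots\geq s_n$. Passing to a subsequence, we may assume that the matrices $T_j$ and $R_j$, ordered orthonormal eigenbases of the $S_j$, and the ratios $\ell_b(S_j)/\ell_a(S_j)$ for $a<b$ all converge. Split $\{1,\dots,n\}$ into consecutive \emph{blocks}, with $a<b$ in the same block if $s_b/s_a$ has a positive limit.

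All the $S_j$ share this block structure. Indeed, $M^{-m}X_0\preceq X_j\preceq M^mX_0$, so $\ell_a(S_j)$ is comparable to $s_a$. If $v$ is the $a$th eigenvector of $S_j$, then bounding $v^\top X_0v$ and $v^\top X_0^{-1}v$ gives
\[
|v_b|\leq M^m\min(s_a/s_b,\,s_b/s_a).
\]
So the limit of $v$ is supported in the block of $a$. The multipliers of $\cW_{S_j}$ between different blocks tend to zero. Consequently, \emph{the limit of $\cW_{S_j}$ annihilates the off-diagonal blocks and takes block-diagonal values.}

Next, we show that \emph{the limit of each $R_j$ is block upper triangular, with multiples of the identity as diagonal blocks.} As the limiting eigenbases respect the blocks, the argument is the same for each $j$, and we give it for $R=R_0$. The matrix $RS_0=S_1$ is symmetric, so $R_{ba}=R_{ab}s_b/s_a$. This tends to zero if $b$ lies in a later block than $a$, which gives triangularity.

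Let $B$ be a block with first index $p$. The diagonal matrix $\wedge^pX_0/\Tr(\wedge^pX_0)$ has positive limiting entries at the basis vectors $e_1\wedge\dots\wedge e_{p-1}\wedge e_a$, $a\in B$. Since $d(\wedge^pX_0,\wedge^pT_0)\to0$, the compression of $\wedge^pT_0$ to their span is, in the limit, a multiple $q>0$ of the identity. As $T_0=R^\top R$, the limit of $R$ satisfies, for all $x$ supported in $B$,
\[
q\|x\|^2=\|Re_1\wedge\dots\wedge Re_{p-1}\wedge Rx\|^2=\det\big((R_{ab})_{a,b<p}\big)^2\,\|R_{BB}x\|^2.
\]
Thus $R_{BB}$ is a positive multiple of an orthogonal matrix. Let $\Lambda\succ0$ be the limit of $(S_0)_{BB}/s_p$. Then $R_{BB}\Lambda$ is the limit of $(S_1)_{BB}/s_p$, and so is positive semi-definite. By uniqueness of the polar decomposition, the orthogonal matrix is the identity.

In the limit, therefore, $R_jHR_j^{-1}-H$ has zero diagonal blocks whenever $H$ is block diagonal, and then $\cM_jH=0$. As every $\cM_i$ takes block-diagonal values, $\cM_j\cM_i=0$ for all $i,j$. The product in~\eqref{eq:window} thus tends to $I+\sum_j\cM_j$, whose norm is at most $1+C_0m$. This contradiction proves the claim.

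\textbf{Step 3: conclusion.} Choose $m$ with $2+C_0m\leq e^{\eta m}$, and cut the product into windows of length $m$ and a shorter remainder. By~\eqref{eq:defect}, at most $C_1/\tau$ windows violate the hypothesis of~\eqref{eq:window}. Each of these, and the remainder, has norm at most $(1+C_0)^m$. Every other window has norm at most $e^{\eta m}$.
\qed
\end{proof}

We can now show that the iteration retains the initial orientation of its range.

\begin{theorem}\label{thm:local}
Every trap $X_*$ has an open neighborhood $\cU$ such that
\begin{itemize}
\item[\textbf{a.}] For every $X_0\in\cU\cap\Sym_{++}$, the iterates converge geometrically to a fixed point $X_\infty$ of rank $r$.
\item[\textbf{b.}] The set $\cB=\{X_0\in\cU\cap\Sym_{++}:X_\infty=X_*\}$ has Lebesgue measure zero.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Part a.} This is Proposition~\ref{prop:trap}.

\textbf{Part b.} Take $\delta$ and $\cU$ from that proposition. The constants below are uniform over $k$ and $X_0\in\cU\cap\Sym_{++}$. We first prove that, for every initial tangent vector,
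\begin{equation}\label{eq:memory}
\|\dot P_k-\dot P_0\|\leq C\sigma_0\|H_0\|,\qquad k\geq0.
\end{equation}

Let $B=PHQ$. By~\eqref{eq:lin}, $H'-H=\cW_{S'}G$ for some $G=O(\|H\|)$. The multipliers of $\cW_{S'}$ with $a\leq r<b$ are $O(\sigma)$. Together with~\eqref{eq:Pmove}, this gives
\begin{equation}\label{eq:B}
\|B_{k+1}-B_k\|\leq C\sigma_k\|H_k\|.
\end{equation}

Put $\beta=\|B\|+\sigma\|H\|$ and $Y=P\dot SP$. In an eigenbasis of $S$, we have $\dot S_{ab}=(s_a+s_b)H_{ab}$ and $\dot X_{ab}=(s_a+s_b)^2H_{ab}$. Hence $\dot S=Y+O(\beta)$ and $\dot X=P\dot XP+O(\beta)$, while $P\dot XP=\hat SY+Y\hat S$ and $Y=O(\|\dot X\|)$. Using $PTP=P+O(\delta)$, we find
\[
\dot X'=YT\hat S+\hat STY+\hat S\,DT(X)[P\dot XP]\,\hat S+O(\beta)=\cA\dot X+O(\delta\|\dot X\|+\beta),
\]
with constants independent of $\delta$. If $\delta$ was chosen small enough, there is $\theta<1$ with
\begin{equation}\label{eq:Xdot}
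|\dot X_{k+1}|_*\leq\theta|\dot X_k|_*+C\big(\|B_k\|+\sigma_k\|H_k\|\big).
\end{equation}

Consider the nondecreasing sequence $w_k=\|H_0\|+\sum_{j<k}\sigma_j\|H_j\|$. By~\eqref{eq:B}, $\|B_k\|\leq Cw_k$, and then $\|\dot X_k\|\leq Cw_k$ by~\eqref{eq:Xdot}. The last term in~\eqref{eq:lin} is $O(\|\dot X_k\|)$. By Proposition~\ref{prop:trap}, Lemma~\ref{lem:growth} applies to all our orbits with the same $M$. Choosing $\eta>0$ with $\rho e^\eta<1$, we obtain
\[
\|H_k\|\leq Ce^{\eta k}\|H_0\|+C\sum_{j<k}e^{\eta(k-1-j)}w_j\leq Ce^{\eta k}w_k.
\]
Hence $w_{k+1}\leq\big(1+C\sigma_0(\rho e^\eta)^k\big)w_k$. So $w_k\leq e^{C\sigma_0}\|H_0\|$ for all $k$, and
\[
\sum_k\sigma_k\|H_k\|\leq C\sigma_0\|H_0\|.
\]
In an eigenbasis of $S$, the diagonal blocks of $\dot P$ vanish, and $\dot P_{ab}=H_{ab}(s_a+s_b)/(s_a-s_b)$ for $a\leq r<b$. Thus $\dot P_k=B_k+B_k^\top+O(\sigma_k\|H_k\|)$, and summing~\eqref{eq:B} yields~\eqref{eq:memory}.

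Now choose unit vectors $u$ in the range and $v$ in the kernel of $X_*$. Let $\Omega=vu^\top-uv^\top$, and for $X\in\Sym_{++}$ let $X(t)=e^{t\Omega}Xe^{-t\Omega}$. The tangent vector of this curve has $H_{ab}=\Omega_{ab}(s_b-s_a)/(s_a+s_b)$ in an eigenbasis, so $\|H_0\|\leq\sqrt2$. Also, $\dot P_0=\Omega P_0-P_0\Omega$ and $v^\top(\Omega P_*-P_*\Omega)u=1$. After shrinking $\cU$, we get from~\eqref{eq:memory}
\[
\frac{d}{dt}\,v^\top P\big(F^k(X(t))\big)u\geq\frac12\qquad\text{for all $k$, whenever }X(t)\in\cU.
\]
Integrate and let $k\to\infty$. On each component of the open set $\{t:X(t)\in\cU\}$, distinct values of $t$ then have distinct limits. So $\{t:X(t)\in\cB\}$ is countable for every $X$. The set $\cB$ is Borel, and orthogonal conjugation preserves Lebesgue measure. By Fubini's theorem, the measure of $\cB$ equals
\[
\int_{\Sym_{++}}\int_0^1\mathbf 1_{\cB}(X(t))\,dt\,dX=0.
\]
\qed
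\end{proof}

\section{Failure and Convergence of the Barycenter Iterations}\label{sec:bary}
In this section, $T$ is again the map~\eqref{eq:T}.

\textbf{Failure of the entropic iteration.} For this map, the third condition on a trap holds at every fixed point.

\begin{lemma}\label{lem:T3}
For the map~\eqref{eq:T}, condition {\rm(T1)} implies {\rm(T3)}.
\end{lemma}
\begin{proof}
The operator $\cA$ takes values in $\cV=\{G\in\Sym:G=P_*GP_*\}$, so it suffices to consider it there. Write a nonzero $G\in\cV$ as $S_*Y+YS_*$ with $Y\in\cV$. By Proposition~\ref{prop:basic}\,\textbf{c.}, $t\mapsto\Phi((S_*+tY)^2)$ is convex. Its second derivative at zero is $\langle G,DT(X_*)[G]\rangle+2\Tr(T(X_*)Y^2)$, and the last trace is $\|Y\|^2$ by (T1). With Proposition~\ref{prop:basic}\,\textbf{a.}, we get in an eigenbasis of $S_*$
\begin{equation}\label{eq:hess}
0<-\langle G,DT(X_*)[G]\rangle\leq2\|Y\|^2=\sum_{a,b\leq r}\frac{2G_{ab}^2}{(s_a+s_b)^2}\leq\frac12\sum_{a,b\leq r}\frac{G_{ab}^2}{s_as_b}.
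\end{equation}
In the inner product $\sum_{a,b\leq r}G_{ab}\tilde G_{ab}/(s_as_b)$ on $\cV$, the operator $I-\cA$ represents the symmetric form $-\langle\tilde G,DT(X_*)[G]\rangle$. So the spectrum of $\cA$ on $\cV$ lies in $[\frac12,1)$.
\qed
\end{proof}

This leads to our main result.

\begin{theorem}[Failure of the Entropic Iteration]\label{thm:main}
Suppose that $\bar K$ is nonzero, singular and strictly complementary, and let $X_{k+1}=F(X_k)$. Then,
\begin{itemize}
\item[\textbf{a.}] For almost every $X_0\in\Sym_{++}$ in some neighborhood of $\bar K$, the iterates converge geometrically to a solution of $F(X)=X$ other than $\bar K$.
\item[\textbf{b.}] For almost every $X_0\in\Sym_{++}$,
\[
\inf_k\|X_k-\bar K\|>0\qquad\text{and}\qquad\inf_kJ(X_k)>J(\bar K).
\]
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Part a.} By~\eqref{eq:kkt}, $T(\bar K)$ is the identity on the range of $\bar K$. It therefore preserves $\ker\bar K$, where its eigenvalues lie in $(0,1)$. So (T1) and (T2) hold, and $\bar K$ is a trap by Lemma~\ref{lem:T3}. Apply Theorem~\ref{thm:local}.

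\textbf{Part b.} Suppose that one of the two inequalities fails. By Proposition~\ref{prop:descent}, $J(X_k)$ then decreases to $J(\bar K)$, and so $X_k\to\bar K$ by strong convexity. Some iterate therefore lies in the null set $\cB$ of Theorem~\ref{thm:local}, that is, $X_0\in\bigcup_kF^{-k}(\cB)$.

It remains to show that preimages of null sets under $F:\Sym_{++}\to\Sym_{++}$ are null. This map is analytic on a connected open set, and as $t\downarrow0$,
\[
DF(tI)[G]=\tfrac12\big(GT(tI)+T(tI)G\big)+t\,DT(tI)[G]\longrightarrow\frac{G\Sigma+\Sigma G}{4c}.
\]
The limiting operator is invertible. So the Jacobian determinant of $F$ is a nonzero analytic function, and it vanishes only on a null set. The complement of that set is covered by countably many open sets on which $F$ is a diffeomorphism, and the claim follows.
\qed
\end{proof}

Combining this with Proposition~\ref{prop:singular} gives a condition that can be read off the inputs.

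\begin{corollary}\label{cor:window}
Let $n\geq2$, and fix $\epsilon$ and the weights. The conclusions of Theorem~\ref{thm:main} hold for almost every population satisfying
\[
\ell_n(\Sigma)<\frac\epsilon2<\ell_1(\Sigma).
\]
They hold for every such population with $\ell_2(\Sigma)<\epsilon/2$, and thus for every such population when $n=2$.
\end{corollary}

By Proposition~\ref{prop:descent}, $\|X_{k+1}-X_k\|\to0$ along every orbit. A stopping rule based on the residual of the fixed-point equation therefore always reports success. The conditions~\eqref{eq:kkt} give a valid test instead.

\textbf{Convergence.} Next, we show that both iterations succeed when the boundary of the cone repels the iterates. For the Sinkhorn iteration, this is always the case.

\begin{theorem}[Convergence of the Iterations]\label{thm:conv}
Let $X_0\in\Sym_{++}$. Then,
\begin{itemize}
\item[\textbf{a.}] For every $\epsilon>0$, the Sinkhorn iteration converges geometrically to $\bar K_{\rm S}$.
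\item[\textbf{b.}] If $\epsilon/2<\sum_i\lambda_i\ell_n(K_i)$, the entropic iteration converges geometrically to $\bar K$.
\item[\textbf{c.}] If $\epsilon/2\geq\ell_1(\Sigma)$, the entropic iteration converges to $\bar K=0$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:descent}, the orbits stay in compact sublevel sets.

\textbf{Parts a. and b.} The function $\psi(x)=\sum_i\lambda_ih(\ell_n(K_i)x)$ is increasing, with $\psi(0)=0$ and $\psi'(0)=\frac2\epsilon\sum_i\lambda_i\ell_n(K_i)$. For $x=\ell_n(X)$,
\[
\ell_n(F(X))\geq\psi(x),\qquad\ell_n(F_{\rm S}(X))\geq\sqrt{2c\,\psi(x)}.
\]
In either part, the relevant lower bound is at least $x$ on some interval $[0,x_*]$ with $x_*>0$. Hence $\ell_n(X_k)\geq\min(\ell_n(X_0),x_*)$, and the orbit stays in a compact subset of $\Sym_{++}$.

Let $E=\Tr\phi-\Phi$ be the objective, as in the proof of Proposition~\ref{prop:descent}. Then
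\[
\nabla E(X_k)=S_k^{-1}\big(X_k\phi'(X_k)-X_{k+1}\phi'(X_{k+1})\big)S_k^{-1}=O(\|S_k-S_{k+1}\|).
\]
Strong convexity and Proposition~\ref{prop:descent} give
\[
E(X_k)-\min E\leq C\|\nabla E(X_k)\|^2\leq C'\big(E(X_k)-E(X_{k+1})\big).
\]
So $E(X_k)-\min E$ decays geometrically, and by strong convexity so does the distance to the minimizer.

\textbf{Part c.} The steps tend to zero, so every cluster point is a fixed point of $F$. Since $h(x)<x/(2c)$ for $x>0$, every nonzero $X\in\Sym_+$ has $\Tr F(X)<\Tr(X\Sigma)/(2c)\leq\Tr X$. Hence zero is the only fixed point.
\qed
\end{proof}

For $n\geq2$, the threshold in \textbf{b.} cannot be raised, whatever the smallest eigenvalues are. Indeed, given $\alpha_i>0$ with $\sum_i\lambda_i\alpha_i<\epsilon/2$, the matrices $K_i=\alpha_iI+\epsilon e_1e_1^\top$ have $\ell_n(K_i)=\alpha_i$ and $\ell_2(\Sigma)<\epsilon/2<\ell_1(\Sigma)$, so Corollary~\ref{cor:window} applies. The same corollary shows that the threshold in \textbf{c.} cannot be lowered whenever $\ell_1(\Sigma)$ is a simple eigenvalue.

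\textbf{A convergent modification.} The rearrangement used in~\cite{alvarez} for $\epsilon=0$ lets the range of the iterates keep turning. It removes the failure at essentially no extra cost per step.

\begin{proposition}\label{prop:repair}
For every $\epsilon>0$ and $X_0\in\Sym_{++}$, the iteration
\[
X_{k+1}=T(X_k)X_kT(X_k)=X_k^{-1/2}F(X_k)^2X_k^{-1/2}
\]
converges to $\bar K$.
\end{proposition}
\begin{proof}
We have $X_k=Z_kZ_k^\top$, where $Z_0=X_0^{1/2}$ and $Z_{k+1}=T(X_k)Z_k$. The function $E(Z)=J(ZZ^\top)$ is analytic and coercive, with $\nabla E(Z_k)=2(Z_k-Z_{k+1})$. Proposition~\ref{prop:basic}\,\textbf{c.} gives
\[
E(Z_k)-E(Z_{k+1})\geq\|Z_{k+1}-Z_k\|^2=\tfrac12\|\nabla E(Z_k)\|\,\|Z_{k+1}-Z_k\|.
\]
By~\cite[Thm.~3.2]{absil}, a bounded sequence converges if an analytic function decreases along it by at least a fixed positive multiple of the gradient norm times the step length, and decreases strictly at every nonzero step. So $Z_k$ converges, and the limit $X_\infty$ of $X_k$ satisfies $T(X_\infty)X_\infty=X_\infty$.

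Suppose that $t=\ell_1(T(X_\infty))>1$, and let $\Pi$ project onto the corresponding eigenspace. For all large $k$, the matrix $T(X_k)$ preserves the cone $\{z:\|z-\Pi z\|\leq\|\Pi z\|\}$, and multiplies $\|\Pi z\|$ on it by at least $(1+t)/2$. Every $Z_k$ is invertible, so for one such $k$ we can choose $y$ with $Z_ky$ a nonzero vector of the cone. Then $\|Z_jy\|\to\infty$, a contradiction. Hence $X_\infty$ satisfies~\eqref{eq:kkt}.
\qed
\end{proof}

\section{Explicit Illustrations}\label{sec:examples}
We now illustrate the failure in dimension two.

\textbf{A single Gaussian.} Here the null set can be found exactly. Let $N=1$ and $K_1=\diag(a_1,a_2)$ with $a_2<2c<a_1$, so that $\bar K=\diag(a_1-2c,0)$. Comparing off-diagonal entries in $X_{k+1}^2+2cX_{k+1}=S_kK_1S_k$ and in $X_k=S_k^2$ gives
\[
(X_{k+1})_{12}=\frac{\Tr(K_1S_k)}{(\Tr S_k)(\Tr X_{k+1}+2c)}\,(X_k)_{12}.
\]
If $X_k\to\bar K$, the convergence is geometric by Proposition~\ref{prop:trap}. The positive factors above then tend to $1$ geometrically, so their product is positive, which forces $(X_0)_{12}=0$. Conversely, a diagonal $X_0$ is covered by Theorem~\ref{thm:conv}, coordinate by coordinate. Thus the iteration finds the barycenter if and only if $X_0$ is diagonal.

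\textbf{Standard initializations.} Theorem~\ref{thm:main} leaves room for natural choices of $X_0$ to succeed. However, the identity and the arithmetic mean can both fail. Let $\epsilon=2$, $\lambda_1=\lambda_2=\frac12$, $0<\delta<\frac12$, and
\[
K_1=\begin{pmatrix}21/2&7\delta\\7\delta&8\delta^2\end{pmatrix},\qquad
K_2=\begin{pmatrix}3/2&-3\delta\\-3\delta&8\delta^2\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}6&2\delta\\2\delta&8\delta^2\end{pmatrix}.
\]

\begin{proposition}
For this population, $\bar K=\diag(4,0)$. If $\delta$ is small enough, the entropic iteration converges to $\bar K$ neither from $X_0=\Sigma$ nor from $X_0=I$.
\end{proposition}
\begin{proof}
At $X=\diag(4,0)$, the two equations~\eqref{eq:riccati} are solved by $\left(\begin{smallmatrix}1\pm1/2&\pm\delta\\\pm\delta&4\delta^2\end{smallmatrix}\right)$. So $T(X)=\diag(1,4\delta^2)$, and~\eqref{eq:kkt} holds.

Since $h(x)\leq\sqrt x$ and $K_i\preceq13I$, both orbits satisfy $X_k\preceq13I$. Hence $\tau\Sigma\preceq T(X_k)\preceq\Sigma$, with $\tau=f'(169)$ independent of $\delta$. For an iterate $X$, put $m=X_{12}/X_{11}$ and $\gamma=\sqrt{\det X}/X_{11}$, and let $w=(-m,1)^\top$. Then
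\[
Se_1=\sqrt{X_{11}}\,y,\qquad Sw=\gamma\sqrt{X_{11}}\,z,
\]
with $y,z$ orthonormal and $z_1^2=y_2^2\leq X_{22}/X_{11}=m^2+\gamma^2$. Fix $L>0$ and suppose that $|m|,\gamma\leq2L\delta$. For small $\delta$, we have $y^\top Ty\geq\tau$, $z^\top Tz=O(\delta^2)$ and $\det T=O(\delta^2)$. The next iterate therefore has
\[
m'-m=\gamma\,\frac{y^\top Tz}{y^\top Ty}=O(\delta\gamma),\qquad\gamma'=\gamma\,\frac{\sqrt{\det T}}{y^\top Ty}=O(\delta\gamma).
\]
By induction, once an iterate has $|m|,\gamma\leq L\delta$, the value of $m$ changes by only $O(\delta^2)$ over the rest of the orbit.

For $\Sigma$, we have $m=\delta/3$ and $\gamma=O(\delta)$. For $F(I)=\frac12(h(K_1)+h(K_2))\preceq\Sigma$, the entry $F(I)_{11}$ has a positive limit as $\delta\to0$, so again $\gamma=O(\delta)$. A first-order expansion gives
\[
F(I)_{12}=\Big(\tfrac13h\big(\tfrac{21}2\big)-h\big(\tfrac32\big)\Big)\delta+O(\delta^2)=\frac{\sqrt{43}+2-\sqrt{63}}6\,\delta+O(\delta^2),
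\]
with a positive coefficient. Along both orbits, $m$ thus stays above a positive multiple of $\delta$ from $k=1$ on, whereas $m=0$ at $\bar K$.
\qed
\end{proof}

\textbf{A well-conditioned barycenter.} Finally, the iteration can fail even when the barycenter is positive definite, with eigenvalues far larger than $\epsilon$. Let $\epsilon=2$, $\lambda_1=\lambda_2=\frac12$, $\kappa\geq16$, and
\[
K_1=\diag\Big(\frac{9\kappa}2+\frac{29}{10},\ \frac1{10}\Big),\qquad K_2=\diag\Big(\frac1{10},\ \frac\kappa2+\frac9{10}\Big).
\]

\begin{proposition}
For this population, $\frac\kappa{16}I\preceq\bar K\preceq5\kappa I$. Nevertheless, on a nonempty open set of positive definite initializations, the entropic iteration converges geometrically to a matrix of rank one.
\end{proposition}
\begin{proof}
By uniqueness and reflection symmetry, $\bar K$ is diagonal. The matrices $T^{(i)}(\bar K)$ are then diagonal, and at most $2I$ by~\eqref{eq:kkt}. So~\eqref{eq:riccati} gives $K_i\preceq4\bar K+2I$ for $i=1,2$, which implies the lower bound. The upper bound follows from $\bar K=F(\bar K)$, $h(x)\leq\sqrt x$ and $K_i\preceq5\kappa I$.

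Let $u=(1,1)^\top/\sqrt2$ and $v=(1,-1)^\top/\sqrt2$. We show that $X_*=\kappa uu^\top$ is a trap. Write $Y_i=T^{(i)}(X_*)$ and $t_i=u^\top Y_iu$. By~\eqref{eq:riccati}, $\kappa t_i^2+t_i=u^\top K_iu$. Hence $t_1=\frac32$ and $t_2=\frac12$, which gives (T1). The same equation yields $K_iu=(1+\kappa t_i)Y_iu$ and $\det K_i=(1+\kappa t_i)\det Y_i$. In the basis $(u,v)$, therefore,
\[
Y_i=\begin{pmatrix}t_i&t_im_i\\t_im_i&t_im_i^2+d_i\end{pmatrix},\qquad m_i=\frac{v^\top K_iu}{u^\top K_iu}\in(-1,1),\qquad d_i=\frac{\det K_i}{u^\top K_iu}<\frac15.
\]
It follows that
\[
\frac1{v^\top T(X_*)^{-1}v}=\det T(X_*)=\frac{d_1+d_2}2+\frac3{16}(m_1-m_2)^2<\frac15+\frac34<1,
\]
which is (T2). Lemma~\ref{lem:T3} and Theorem~\ref{thm:local} complete the proof.
\qed
\end{proof}

This population lies in the range $\sum_i\lambda_i\ell_n(K_i)\leq\epsilon/2\leq\ell_n(\Sigma)$, between Theorem~\ref{thm:conv} and Corollary~\ref{cor:window}. We do not classify the populations in this range. We also do not know whether every orbit of the entropic iteration has a limit, although all of its cluster points are fixed points.

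\section*{Appendix A: The Iterated Petz Map}
The proofs of Section~\ref{sec:local} apply to complex Hermitian matrices, with transposes read as adjoints, orthogonal matrices as unitary ones, and $v^\top Pu$ replaced by its real part.

Let $E_1,\dots,E_m$ be nonzero positive semi-definite matrices that sum to $I$ and span the Hermitian matrices, and let $p_j>0$ sum to one. The \emph{maximum likelihood state} $X_*$ maximizes $\sum_jp_j\log\Tr(E_jX)$ over the density matrices, that is, over $X\succeq0$ with $\Tr X=1$. The iterated Petz map of~\cite{murk,sidajaya} is~\eqref{eq:F} with
\[
T(X)=\sum_j\frac{p_jE_j}{\Tr(E_jX)}.
\]

\begin{corollary}
Suppose that $X_*$ is singular and $T(X_*)\prec I$ on $\ker X_*$. Then, from almost every density matrix in a neighborhood of $X_*$, the iterated Petz map converges to a state other than $X_*$.
\end{corollary}
\begin{proof}
All $\Tr(E_jX_*)$ are positive, so $T$ is analytic and positive definite near $X_*$. The optimality conditions are again~\eqref{eq:kkt}, so (T1) and (T2) hold. For a nonzero $G=S_*Y+YS_*$ as in Lemma~\ref{lem:T3}, the spanning assumption and the Cauchy--Schwarz inequality give
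\[
0<-\langle G,DT(X_*)[G]\rangle=\sum_jp_j\frac{(\Tr E_jG)^2}{(\Tr E_jX_*)^2}\leq4\Tr\big(T(X_*)Y^2\big)=4\|Y\|^2.
\]
This is~\eqref{eq:hess} with twice the constant, so the spectrum of $\cA$ lies in $[0,1)$ and Theorem~\ref{thm:local} applies. Since $F(tX)=F(X)$ for $t>0$, the set $\cB$ also has measure zero within the density matrices.
\qed
\end{proof}

\end{document}
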